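\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\G}{\mathbf G}
\newcommand{\Z}{\mathbf Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\hx}{\hat x}
\newcommand{\xp}{x^{\mathrm{pl}}}
\newcommand{\xc}{x^{\mathrm{ce}}}
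\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Exact Recovery from Noisy Data via Iterate Averaging\\ and Centred Bregman--Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive averaged Bregman--Kaczmarz method of Tondji, Mahamat and Tondji recovers the minimum-$f$ solution of a linear system from $N$ independent noisy measurements with mean squared error $O(1/N)$. Its constant grows like $\theta^{-2}$, where $\theta$ is an error-bound constant, and it charges for the noise in every direction. Under the same hypotheses we prove finite-time bounds whose leading term grows like $\theta^{-1}$ and charges only for the noise in the image of the model subspace of the solution, which for a sparse solution is typically determined by its support. The method reaches $f$ only through its mirror map and never computes this subspace. Its main ingredient is a deterministic centring procedure that moves the dual variable into the relative interior of the dual solution set. Under the usual nondegeneracy and restricted injectivity conditions we obtain the exact leading constant. After optimising the sampling, it equals the local minimax constant over all adaptive measurement strategies for Gaussian noise. The optimal weights in general violate the customary coupling between sampling and weights, which can cost an unbounded factor. The leading constants are attained without knowing $\theta$ or the initial error.
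\end{abstract}

\section{Introduction}

A method that reconstructs a signal from a large linear system $\A x=b$ spends two resources: measurements of $b$ and operations with the rows of $\A$. Kaczmarz methods are economical with the second. Their Bregman variants \cite{LSW,SL} also encode prior knowledge such as sparsity, because they converge to
\begin{equation}\label{eq:problem}
\hx=\argmin_{x\in\RR^n}f(x)\quad\text{subject to}\quad \A x=b .
\end{equation}
This paper is about the first resource. If every measurement carries fresh noise, how accurately can $\hx$ be recovered from $N$ of them?

For general $f$, the best bound known to us is Theorem~2.1 of Tondji, Mahamat and Tondji \cite{TMT} for their adaptive averaged Bregman--Kaczmarz method (AABK). With the best admissible weights, their bound on the mean squared error behaves like
\[
\frac{4\,\big(\sum_i\sigma_i\norm{a_i}\big)^2}{\theta^2N},
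\]
where $\sigma_i$ is the noise level of row $a_i$ and $\theta$ is the constant of an error bound. The small constant $\theta$ enters squared. All of the noise is charged, however simple $\hx$ may be. The step size also needs $\theta$ and the initial distance to $\hx$. We remove these three limitations and, for nondegenerate problems, determine the best possible constant.

\subsection{Problem statement}
The matrix $\A\in\RR^{m\times n}$ has nonzero rows $a_i^\top$, the vector $b$ lies in $\ran\A$, and $f:\RR^n\to\RR$ is $1$-strongly convex. A query of row $i$ returns
\begin{equation}\label{eq:noise}
\tilde b=b_i+\varepsilon,\qquad \EE\,\varepsilon=0,\qquad \EE\,\varepsilon^2=\sigma_i^2,
\end{equation}
with noise independent from query to query. We assume the error bound used in \cite{TMT}, restated as Assumption~\ref{ass:eb}. Algorithms may use the rows of $\A$ and the mirror map $\nabla f^*$, but no other information about $f$.

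\subsection{Related work}

\emph{Adaptive step sizes.} Marshall and Mickelin \cite{MM} derived a step-size schedule for randomized Kaczmarz under independent noise. It was carried to Bregman geometry in \cite{TTL}, and to weighted batches in \cite{TMT}. The last paper imposes a coupling between sampling probabilities and weights, and leaves open whether the best pair lies outside it. For Euclidean least squares, the leading terms in the bounds of Whiting \cite{Wh} and of Epperly, Goldshlager and Webber \cite{EGW} contain the fourth power of a condition number, the analogue of $\theta^{-2}$.

\emph{Averaging the iterates.} Our first stage uses the telescoping identity behind Polyak--Ruppert averaging \cite{PJ}. For $f=\frac12\norm\cdot^2$ and full column rank, that theory already gives the efficient asymptotic covariance. Flammarion and Bach \cite{FB} proved $O(1/N)$ bounds on the least-squares objective for averaged iterates in Bregman geometry. Solving a consistent surrogate system in place of the noisy one is the idea of the extended Kaczmarz methods \cite{ZF,SLTW}. Part~(i) of our main theorem combines these known ideas.

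\emph{Oracle estimators.} For sparse vectors, the accuracy of least squares on the true support can be reached asymptotically by devices specific to sparsity, such as the adaptive lasso \cite{Zou} or a growing threshold in dual averaging \cite{CC}. Osher et al.\ \cite{ORXYY} reach it with Bregman dynamics under the irrepresentable condition. For partly smooth regularisers, penalised estimators identify the model when one particular dual certificate is nondegenerate \cite{VPF}, and otherwise tend to select a larger model \cite{FGMP}. Refitting removes the bias within the selected model \cite{BBRS}. Local minimax optimality for nonsmooth stochastic approximation is studied in \cite{DR,DDJ} under active-constraint or active-manifold hypotheses.

\emph{Where this paper sits.} We assume neither partial smoothness nor an irrepresentable condition. The algorithm constructs a good certificate itself, in a number of steps that we bound explicitly. This gives a finite-time oracle inequality for every $f$ covered by \cite{TMT}. The table lists the leading terms for unit rows, equal noise levels $\sigma$, uniform sampling and unit weights. Here $\gamma=\theta/m\le2/\rank\A$, the model subspace $\cM$ is defined in \S\ref{sec:results}, and $\A_\cM$ is the restriction of $\A$ to it.
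\begin{center}
\begin{tabular}{lll}
\toprule
result & $N\times$ mean squared error & extra hypothesis\\
\midrule
\cite[Theorem 2.1]{TMT} & $4\sigma^2/\gamma^2$ & none\\
Theorem \ref{thm:main}(i) & $16\,\sigma^2\rank(\A)/\gamma$ & none\\
Theorem \ref{thm:main}(ii) & $2\,\sigma^2\dim(\A\cM)/\gamma$ & none\\
Theorem \ref{thm:main}(iii) & exactly $m\,\sigma^2\Tr\big((\A_\cM^\top\A_\cM)^{-1}\big)$ & $\hx$ regular\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows the remainder is of lower order when, for example, the law of the noise depends only on the row.

\paragraph{Contribution.}
\begin{enumerate}
\item We prove finite-time bounds with explicit constants in which $\theta^{-2}$ becomes $\theta^{-1}$ and the leading term contains only the noise in $\A\cM$ (Theorem~\ref{thm:main}).
\item We introduce a deterministic centring procedure and show that it filters an arbitrary small data error down to its component in the model (Proposition~\ref{prop:filter}).
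\item We find the optimal sampling and weights, which answers the question of \cite{TMT}, and prove a matching lower bound for all adaptive methods (Theorem~\ref{thm:opt}).
\item We give parameter choices that involve no unknown quantity (Corollary~\ref{cor:asymp}).
\end{enumerate}

\section{Results}\label{sec:results}

Fix a batch size $\tau$, probabilities $p_i>0$ and weights $w_i>0$. Put
\[
q_i=\frac{p_iw_i}{\norm{a_i}^2},\qquad \B=\Diag(\sqrt{q_i})\,\A,\qquad H=\ran\B,\qquad
\mathbf\Gamma=\frac1\tau\Diag\Big(\frac{w_i\sigma_i^2}{\norm{a_i}^2}\Big).
\]
Let $\mu$ be the error-bound constant of $\B$ in Assumption~\ref{ass:eb}, and let $\Pi_U$ denote the orthogonal projection onto a subspace $U$. Define
\[
L=\Big\lVert\tfrac1\tau\Diag(w_i)+\big(1-\tfrac1\tau\big)\B\B^\top\Big\rVert,\qquad
\kappa=\frac{2L}\mu,\qquad S=\Tr(\B^\top\mathbf\Gamma\B),\qquad V=\Tr(\Pi_H\mathbf\Gamma).
\]
The coupling of \cite{TMT} is the special case $q_i=\alpha/\norm\A_F^2$. In their notation one then has $\mu=\alpha\gamma$, $L=2\sigma_{\max}(\mathbf T)$ and $S=C_{\rm noise}/\tau$. With $D_0$ the initial Bregman distance to $\hx$, their theorem states that AABK satisfies
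\begin{equation}\label{eq:old}
\EE\norm{x_k-\hx}^2\le2S\beta_k\sim\frac{4S}{\mu^2k},\qquad
\beta_0=\frac{D_0}S,\qquad
\beta_{k+1}=\beta_k\Big(1-\frac{\mu^2\beta_k/2}{1+\mu L\beta_k}\Big).
\end{equation}
We do not impose the coupling.

A \emph{certificate} is an element of $\partial f(\hx)\cap\ran\A^\top$. The certificates form a nonempty compact convex set. Fix a point $x^\circ$ in its relative interior and define the \emph{model subspace} $\cM$ by
\[
\cM^\perp=\{v:\ x^\circ\pm tv\in\partial f(\hx)\text{ for some }t>0\}.
\]
By convexity the right-hand side is a subspace, and there is $\rho>0$ such that
\begin{equation}\label{eq:rho}
x^\circ+v\in\partial f(\hx)\qquad\text{for all }v\in\cM^\perp\text{ with }\norm v\le\rho\norm\B .
\end{equation}
We write
\[
Y=\{y\in H:\B^\top y\in\partial f(\hx)\},\quad R=\max\{\rho,\operatorname{diam}Y\},\quad
\Pi=\Pi_{\B\cM},\quad V_\cM=\Tr(\Pi\,\mathbf\Gamma).
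\]

We call $\hx$ \emph{regular} if some certificate lies in the relative interior of $\partial f(\hx)$ and $\A$ is injective on $\cM$. These are the usual nondegenerate source condition and restricted injectivity; see \cite{GHS} for the $\ell_1$ case. In this case $\cM^\perp$ is the subspace parallel to $\partial f(\hx)$, and we set
\[
\Z=(\B\,\Pi_\cM)^\dagger,\qquad \cC(p,w)=\tau\Tr(\Z\mathbf\Gamma\Z^\top).
\]
If $\A$ has full column rank, $\hx$ is regular for every $f$. For $f=\lambda\norm\cdot_1+\frac12\norm\cdot^2$, regularity means that the columns of $\A$ on the support of $\hx$ are independent and that some certificate has modulus less than $\lambda$ off the support. Then $\cM$ consists of the vectors that vanish off the support.

\subsection{The algorithm}
The basic step is that of \cite{TMT}. Given $x^*$ and $x=\nabla f^*(x^*)$, draw $i_1,\dots,i_\tau$ independently from $p$ and set
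\begin{equation}\label{eq:step}
x^*\leftarrow x^*-\eta\,d,\qquad
d=\frac1\tau\sum_{j=1}^\tau w_{i_j}\frac{\ip{a_{i_j}}x-\tilde b_j}{\norm{a_{i_j}}^2}\,a_{i_j}.
\end{equation}
In a \emph{measured step} the $\tilde b_j$ are fresh queries. In a \emph{surrogate step} they are $\ip{a_{i_j}}{\bar x}$ for a stored vector $\bar x$, and $\eta=1/L$. A \emph{pass} is the mean of a surrogate step,
\begin{equation}\label{eq:pass}
x^*\leftarrow x^*-\frac1L\sum_{i=1}^mq_i\ip{a_i}{x-\bar x}\,a_i .
\end{equation}
We write $\Phi$ for the map that performs $\ell$ passes. Surrogate steps and passes use no measurements.

The motivation is as follows. Averaging gives a vector $\bar x$ for which $\A\bar x$ is an accurate estimate of $b$. Solving $\A x=\A\bar x$ to completion would fit all of the remaining error. However, the part of this error outside the model only slides the dual variable along the set of certificates, and this has almost no effect on the primal variable until the relative boundary is reached. We therefore start well inside the set and stop before reaching its boundary. To get inside, we repeatedly displace the dual variable along a row, let the iteration bring it back, and average the results.

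\begin{algo}[Centred Bregman--Kaczmarz]\label{alg}
The input consists of $x_0^*\in\ran\A^\top$ (for example $0$), integers $k_0\ge0$ and $k,\ell,J\ge1$, and numbers $\omega\in(0,1]$ and $s>0$. Run the measuring stage and then one of the two finishes.
\begin{description}
\item[Measuring stage.] From $x_0^*$, take $k_0$ measured steps with $\eta=1/L$ and then $k$ measured steps with $\eta=\omega/L$. Let $\bar x$ be the mean of the $k$ primal points at which the latter steps are taken.
\item[Plain finish.] Continue with $k$ surrogate steps and return the last primal point $\xp$.
\item[Centred finish.] Let $\zeta_0^*,\dots,\zeta_{2mJ-1}^*$ run $J$ times through the list
\[
s\sqrt{q_1}\,a_1,\ -s\sqrt{q_1}\,a_1,\ \dots,\ s\sqrt{q_m}\,a_m,\ -s\sqrt{q_m}\,a_m .
\]
Put $z_0^*=\Phi(x_0^*)$ and $z_{j+1}^*=\Phi(z_j^*+\zeta_j^*)$. With $\bar z^*$ the mean of $z_0^*,\dots,z_{2mJ}^*$, return $\xc=\nabla f^*\big(\Phi(\Phi(\bar z^*))\big)$.
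\end{description}
\end{algo}

The method stores a constant number of vectors in $\RR^n$ and makes $\tau(k_0+k)$ queries. The plain finish at most doubles the number of row operations. The centred finish costs $(2mJ+3)\ell$ passes.

\subsection{Main convergence theorem}
Write $\norm X_{L^2}=(\EE\norm X^2)^{1/2}$. Let $\bar\xi$ be the mean of the vectors $(\sqrt{q_i}/p_i)\,\varepsilon\,\Pi_H\mathbf e_i$ over the last $\tau k$ queries, where $i$ and $\varepsilon$ are the row and the noise of the query and $\mathbf e_i$ is the $i$th unit vector. Its covariance is $\Pi_H\mathbf\Gamma\Pi_H/k$. Put
\begin{align*}
\Delta&=\Big(1-\frac1\kappa\Big)^{k_0}D_0+\frac S{\mu L},&
\psi&=\frac\kappa{\omega k}+\sqrt{\frac{\kappa\omega}k},\\
\iota&=L\Big(s+2\sqrt{D_0/\mu}\Big)\exp\Big(-\frac\ell{2\kappa}\Big),&
\nu_0&=\frac{L\rho s}{36\,mR\,\ell}.
\end{align*}

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:main}
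Assume \eqref{eq:noise} and Assumption~\ref{ass:eb}.
\begin{enumerate}
\item For all parameters,
\[
\EE\norm{\xp-\hx}^2\le\frac{16\,V}{\mu k}+66\,\Delta\psi^2 .
\]
\item Suppose that
\begin{equation}\label{eq:cond}
s\le\frac\rho{8m},\qquad J\ge\frac{8R^2}{\rho s},\qquad \ell\ge2\kappa\ln(4\kappa).
\end{equation}
Then
\[
\norm{\xc-\hx}_{L^2}\le\sqrt{\frac{2V_\cM}{\mu k}}+16\sqrt{\frac2\mu}\;\cE,
\]
where
\[
\cE=\big(3\sqrt{\mu\Delta}+\mu R\big)\psi+\iota+\sqrt{\frac{\kappa V}{\ell k}}
+\big\lVert\bar\xi\,\mathbf 1\{\norm{\bar\xi}>\nu_0/2\}\big\rVert_{L^2}.
\]
\item If \eqref{eq:cond} holds and $\hx$ is regular, then
\[
\norm{\xc-\hx-\Z\bar\xi}_{L^2}\le34\sqrt{\frac2\mu}\;\cE,\qquad\text{and}\qquad
\EE\norm{\Z\bar\xi}^2=\frac{\cC(p,w)}{\tau k}.
\]
\end{enumerate}
The leading constants satisfy
\begin{equation}\label{eq:chain}
\frac{\cC(p,w)}\tau\le\frac{2V_\cM}\mu\le\frac{2V}\mu\le\frac{4S}{\mu^2},
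\end{equation}
where the first inequality refers to the regular case.
\end{theorem}

\paragraph{Interpretation of Theorem~\ref{thm:main}.}
The right end of \eqref{eq:chain} is the constant in \eqref{eq:old}, and each inequality records a separate gain. Passing from $S$ to $V$ saves one power of the error-bound constant. Passing from $V$ to $V_\cM$ discards the noise outside the model. Passing to $\cC$ removes $\mu$ altogether: $\Z\bar\xi$ is the error of weighted least squares on $\hx+\cM$ when the data error is $\bar\xi$. The quantities $\rho$, $R$ and $D_0$ affect only the remainder and the conditions \eqref{eq:cond}, and they do so polynomially.

\subsection{Comparison at a finite number of measurements}
Part~(i) can be compared with \eqref{eq:old} without passing to a limit.

\begin{corollary}\label{cor:compare}
Assume the coupling and $D_0\ge S/(\mu L)>0$, so that the start is not already below the noise floor. Let $k_0$ be the first index with $\beta_{k_0}\le1/(\mu L)$. For every $k\ge\kappa$, the choice $\omega=(\kappa/k)^{1/3}$ gives
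\[
\EE\norm{\xp-\hx}^2\le\Big(12\,\frac{\mu V}S+792\Big(\frac\kappa k\Big)^{1/3}\Big)\,2S\beta_{k_0+k}.
\]
\end{corollary}
Both sides refer to the same number of queries. Since $\mu V/S\le2$, the factor is at most an absolute constant. It is small for ill-conditioned problems once $k\gg\kappa$.

\subsection{Asymptotics and choice of the hyperparameters}
For $k\ge3$, the \emph{default parameters} are
\[
k_0=\lceil\sqrt k\,\rceil,\qquad \omega=k^{-1/3},\qquad \ell=\lceil k^{1/3}\rceil,\qquad
s=1/\ln k,\qquad J=\lceil\ln^2k\rceil .
\]
They involve no property of $\hx$, $f$ or the noise. The centred finish then uses $O(m^2k^{1/3}\ln^2k)$ row operations, which is $o(k)$ for a fixed problem.

\begin{corollary}\label{cor:asymp}
Use the default parameters and let $k\to\infty$. If the law of the noise depends only on the row, then $\cE=o(k^{-1/2})$. If instead the fourth moments of the noise are bounded, then $\cE=O(k^{-2/3}\ln k)$. In both cases, with $N=\tau(k_0+k)$,
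\[
\limsup N\,\EE\norm{\xc-\hx}^2\le\frac{2\tau V_\cM}\mu,
\]
and $N\,\EE\norm{\xc-\hx}^2\to\cC(p,w)$ if $\hx$ is regular.
\end{corollary}

There is also a finite-time choice free of unknowns. With $k_0=k$ and $\omega=1$, part~(i) bounds the error for all $k\ge\kappa$ by an absolute constant times $\exp(-k/\kappa)D_0+S/(\mu^2k)$.

\subsection{Optimal sampling and weights}
Let $\hx$ be regular and let all $\sigma_i>0$. Let the columns of $\mathbf U$ be an orthonormal basis of $\cM$, and put
\[
\cI(p)=\sum_i\frac{p_i}{\sigma_i^2}\,\mathbf U^\top a_ia_i^\top\mathbf U,\qquad
\cC^\star=\inf_{p>0}\Tr\big(\cI(p)^{-1}\big).
\]
This is the value of a classical A-optimal design problem \cite{Pu}. For $h\in\cM$, let $X(h)$ solve \eqref{eq:problem} with right-hand side $b+\A h$, and let $\EE_h$ refer to measurements of that right-hand side. For a method with output $\tilde x$ that makes at most $N$ queries, define the local risk
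\[
\mathcal R_{N,c}=\sup\big\{N\,\EE_h\norm{\tilde x-X(h)}^2:\ h\in\cM,\ \norm h\le c/\sqrt N\big\}.
\]

\begin{theorem}[The optimal constant]\label{thm:opt}
Let Assumption~\ref{ass:eb} hold. In (ii) and (iii), let the noise be Gaussian.
\begin{enumerate}
\item For fixed $p$, the constant $\cC(p,w)$ is minimised by $w_i=\norm{a_i}^2/\sigma_i^2$, with value $\Tr(\cI(p)^{-1})$. Under the coupling, its infimum is $\big(\sum_i\sigma_i\norm{(\A\Pi_\cM)^\dagger\mathbf e_i}\big)^2$.
\item Every sequence of methods satisfies $\lim_{c\to\infty}\liminf_{N\to\infty}\mathcal R_{N,c}\ge\cC^\star$. This includes methods that choose rows adaptively and are told $\hx$ and $\cM$.
\item For every $\epsilon>0$ there is a method, consisting of runs of Algorithm~\ref{alg} and using only $\A$, $(\sigma_i)$ and $\nabla f^*$, such that $\limsup_{N\to\infty}\mathcal R_{N,c}\le(1+\epsilon)\cC^\star$ for every $c$.
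\end{enumerate}
\end{theorem}
The optimal weights are thus the squares of the noise-aware weights of \cite{TMT}, and they are not tied to the sampling. Section~\ref{sec:examples} shows that the coupling can cost an unbounded factor. The proof is in Appendix~\ref{app:opt}.

\section{Basic notions}

We use standard facts from convex analysis \cite{BC}. The conjugate $f^*$ has a $1$-Lipschitz gradient, and $x=\nabla f^*(x^*)$ if and only if $x^*\in\partial f(x)$. For such a pair, the Bregman distance to $\hx$ is
\[
D_f^{x^*}(x,\hx)=f^*(x^*)-\ip{x^*}\hx+f(\hx)\ \ge\ \tfrac12\norm{x-\hx}^2 .
\]
If $F$ is convex with $L$-Lipschitz gradient, then $y\mapsto y-\nabla F(y)/L$ is nonexpansive, and
\begin{equation}\label{eq:coco}
F(y)\ge F(y')+\ip{\nabla F(y')}{y-y'}+\tfrac1{2L}\norm{\nabla F(y)-\nabla F(y')}^2 .
\end{equation}

\begin{assumption}[Error bound]\label{ass:eb}
There is $\mu>0$ such that $\norm{\B(x-\hx)}^2\ge\mu\,D_f^{x^*}(x,\hx)$ whenever $x^*\in\partial f(x)\cap\ran\A^\top$.
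\end{assumption}
Assumption~3.2 of \cite{TMT} is the same inequality with $\A$ and $\theta$ in place of $\B$ and $\mu$. It implies ours with $\mu=\theta\min_iq_i$, and conversely ours implies it with $\theta=\mu/\max_iq_i$. It holds for $f=\lambda\norm\cdot_1+\frac12\norm\cdot^2$ by \cite[Lemma~3.1]{SL}.

Every dual iterate lies in $\ran\A^\top$, so it equals $\B^\top y$ for a unique $y\in H$. We work in these coordinates. With $x=\nabla f^*(\B^\top y)$, put
\[
g(y)=f^*(\B^\top y)-\ip{\B^\top y}\hx+f(\hx),\qquad r(y)=\nabla g(y)=\B(x-\hx).
\]
The function $g$ is convex and nonnegative on $H$, its zero set is $Y$, and
\begin{equation}\label{eq:PL}
\tfrac12\norm{x-\hx}^2\le g(y)\le\norm{r(y)}^2/\mu .
\end{equation}
Let $\pr(y)$ be the projection of $y$ onto $Y$ and $\dist(y)=\norm{y-\pr(y)}$. Write $x^\circ=\B^\top y^\circ$ with $y^\circ\in Y$, and let $\cN$ be the orthogonal complement of $\B\cM$ in $H$.

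\begin{lemma}\label{lem:geom}
The following hold.
\begin{enumerate}
\item $\norm\B^2\le L$ and $\frac\mu4\dist(y)^2\le g(y)\le\frac L2\dist(y)^2$.
\item $\norm{\B^\top v}^2\ge\frac\mu2\norm v^2$ for $v\in H$. In particular $\kappa\ge1$.
\item $Y-Y\subset\cN$, and $y^\circ+v\in Y$ for all $v\in\cN$ with $\norm v\le\rho$.
\item If $\hx$ is regular, then $X(h)=\hx+h+o(\norm h)$ for $h\in\cM$, and $\norm\Z^2\le2/\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\norm{\B^\top v}\le\sum_i|v_i|\sqrt{p_iw_i}\le(\sum_iw_iv_i^2)^{1/2}$. Hence $\B\B^\top\preceq\Diag(w_i)$ and $\norm\B^2\le L$. So $\nabla g$ is $L$-Lipschitz, which gives the upper bound on $g$. The lower bound is a known consequence of \eqref{eq:PL}; see \cite{KNS}. Indeed, along the flow $\dot y=-\nabla g(y)$ the value $g$ tends to zero, and $\frac d{dt}\sqrt g\le-\frac{\sqrt\mu}2\norm{\dot y}$ while $g>0$. The flow therefore converges to a point of $Y$ along a path of length at most $2\sqrt{g(y)/\mu}$.

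(ii) For $z\in Y$ and large $t$, we have $\frac\mu4(t\norm v-R)^2\le g(z+tv)\le\frac{t^2}2\norm{\B^\top v}^2$ if $v\ne0$. Let $t\to\infty$.

(iii) Note that $\cN=\{v\in H:\B^\top v\in\cM^\perp\}$. If $z\in Y$, then $x^\circ\pm t\B^\top(z-y^\circ)$ are certificates for small $t$, because $x^\circ$ is a relative interior point. Thus $z-y^\circ\in\cN$. The second claim follows from \eqref{eq:rho}.

(iv) For $h\in\cM$, all elements of $\partial f(\hx)$ have the same inner product with $h$. The directional expansion of a finite convex function is uniform in the direction, so
\[
f(X(h))\le f(\hx+h)=f(\hx)+\ip{x^\circ}h+o(\norm h).
\]
Since $x^\circ\in\ran\A^\top$, we have $\ip{x^\circ}{X(h)-\hx}=\ip{x^\circ}h$. By \eqref{eq:rho},
\[
f(X(h))\ge f(\hx)+\ip{x^\circ}h+\rho\norm\B\,\norm{\Pi_{\cM^\perp}(X(h)-\hx)} .
\]
So the vector $X(h)-\hx-h\in\ker\A$ has an $\cM^\perp$-component of size $o(\norm h)$. Injectivity of $\A$ on $\cM$ gives the same for its $\cM$-component. Finally, $X(th)$ has a subgradient in $\ran\A^\top$ by optimality, so \eqref{eq:PL} gives $\norm{X(th)-\hx}^2\le\frac2\mu\norm{t\B h}^2$. Letting $t\to0$ yields $\norm h^2\le\frac2\mu\norm{\B h}^2$.
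\end{proof}

\section{Proofs}

\subsection{One-step descent}
Consider a step \eqref{eq:step} with data $\tilde b_j=\ip{a_{i_j}}{x'}+\varepsilon_j$ for a fixed $x'$, and put $e'=\B(x'-\hx)$. In the coordinates above it reads
\begin{equation}\label{eq:dual}
y_+=y-\eta\big(\Pi_H\G\,(r(y)-e')-\xi\big),
\end{equation}
where
\[
\G=\frac1\tau\sum_j\frac{\mathbf e_{i_j}\mathbf e_{i_j}^\top}{p_{i_j}},\qquad
\xi=\frac1\tau\sum_j\frac{\sqrt{q_{i_j}}}{p_{i_j}}\,\varepsilon_j\,\Pi_H\mathbf e_{i_j}.
\]
Here $\EE\,\G=\mathbf I$. The vector $\xi$ has mean zero given the batch, and $\EE\norm\xi^2=V$ and $\EE\norm{\B^\top\xi}^2=S$. Expanding the square and then using Lemma~\ref{lem:geom}(ii) gives
\begin{equation}\label{eq:second}
\EE\norm{\B^\top\G v}^2=\frac1\tau\sum_iw_iv_i^2+\Big(1-\frac1\tau\Big)\norm{\B^\top v}^2\le L\norm v^2,
\qquad \EE\norm{\Pi_H\G v}^2\le\kappa\norm v^2 .
\end{equation}
The next lemma extends the one-step estimate of \cite{TMT} to $e'\neq0$.

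\begin{lemma}\label{lem:step}
For $\eta\le1/L$,
\begin{equation}\label{eq:onestep}
\EE\,g(y_+)\le g(y)-\frac\eta2\norm{r(y)}^2+\frac\eta2\big(\norm{e'}^2+\eta S\big).
\end{equation}
After $j$ steps of size $\eta$ from $y_0$, with $\vartheta=(1-\mu\eta/2)^j$,
\begin{equation}\label{eq:many}
\EE\,g(y_j)\le\vartheta\,g(y_0)+(1-\vartheta)\,\frac{\norm{e'}^2+\eta S}\mu .
\end{equation}
For surrogate steps and passes, both bounds hold with $x'=\bar x$ and with $S$ replaced by $0$.
\end{lemma}
\begin{proof}
Smoothness of $f^*$ gives $g(y_+)\le g(y)-\eta\ip{x-\hx}d+\frac{\eta^2}2\norm d^2$. With $r=r(y)$, we have $\EE\ip{x-\hx}d=\ip r{r-e'}$ and $\EE\norm d^2\le L\norm{r-e'}^2+S$. For a pass, $d=\B^\top(r-e')$ and we use $\norm\B^2\le L$. The identity $2\ip r{r-e'}=\norm r^2+\norm{r-e'}^2-\norm{e'}^2$ now gives \eqref{eq:onestep}. Insert \eqref{eq:PL} and iterate to obtain \eqref{eq:many}.
\end{proof}

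\subsection{The measuring stage}
From now on $e=\B(\bar x-\hx)\in H$ denotes the error of the surrogate data.

\begin{lemma}\label{lem:measure}
We have $\norm{e-\bar\xi}_{L^2}\le(3\sqrt{\mu\Delta}+\mu R)\psi$ and $\norm e_{L^2}\le2\sqrt{V/k}+4\sqrt{\mu\Delta}\,\psi$.
\end{lemma}
\begin{proof}
Let $y_0,\dots,y_k$ be the iterates of the $k$ steps with $\eta=\omega/L$, and let $r_j=r(y_j)$. Apply \eqref{eq:many} with $e'=0$, first to the initial $k_0$ steps and then to these. Since $\eta S/\mu\le\Delta$, we get $\EE\,g(y_j)\le\Delta$ for $0\le j\le k$. Lemma~\ref{lem:geom}(i) and the sum of \eqref{eq:onestep} over $j$ give
\begin{equation}\label{eq:two}
\frac{\norm{\dist(y_j)}_{L^2}}{\eta k}\le\sqrt{\mu\Delta}\,\psi,\qquad
\frac\kappa{k^2}\sum_{j<k}\EE\norm{r_j}^2\le\frac\kappa{k^2}\Big(\frac{2\Delta}\eta+k\eta S\Big)\le\mu\Delta\psi^2 .
\end{equation}
Here we used $2L=\kappa\mu$, $S\le\mu L\Delta$ and $\omega\le1$.

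Put $\chi_j=\Pi_H\G_jr_j-r_j$. Since $r_j$ is an affine function of the primal point, $e$ is the mean of $r_0,\dots,r_{k-1}$. Summing \eqref{eq:dual} therefore yields
\begin{equation}\label{eq:tele}
e=\bar\xi-\frac1k\sum_{j<k}\chi_j+\frac{y_0-y_k}{\eta k}.
\end{equation}
The $\chi_j$ are martingale differences with $\EE\norm{\chi_j}^2\le\kappa\,\EE\norm{r_j}^2$. By \eqref{eq:two}, their mean has $L^2$ norm at most $\sqrt{\mu\Delta}\,\psi$. The first claim follows from $\norm{y_0-y_k}\le\dist(y_0)+\dist(y_k)+R$ and $R/(\eta k)\le\mu R\psi$.

For the second claim, let $z=\pr(y_0)$. Convexity gives $\ip{r_j}{y_j-z}\ge0$, so \eqref{eq:dual} and \eqref{eq:second} imply
\[
\EE\norm{y_k-z}^2\le\EE\dist(y_0)^2+\eta^2\sum_{j<k}\big(\kappa\,\EE\norm{r_j}^2+V\big).
\]
By \eqref{eq:two}, $\norm{y_0-y_k}_{L^2}/(\eta k)\le3\sqrt{\mu\Delta}\,\psi+\sqrt{V/k}$. Insert this into \eqref{eq:tele}.
\end{proof}

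\subsection{Passes with perturbed data}
This subsection and the next two are deterministic, and $e\in H$ is arbitrary. A pass is the gradient step $y\mapsto y-(r(y)-e)/L$ for the convex function $F(y)=g(y)-\ip ey$.

\begin{lemma}\label{lem:pass}
Let $y_j$ result from $j$ passes started at $y_0$. Let $y_j'$ be the same with $e$ replaced by $0$.
\begin{enumerate}
\item $\norm{y_j-y_j'}\le j\norm e/L$, and $\norm{y_j'-z}\le\norm{y_0-z}$ for all $z\in Y$.
\item $\dist(y_j)\le\sqrt\kappa\,\exp(-j/(2\kappa))\dist(y_0)+\kappa\norm e/L$.
\item $\norm{r(y_j)-e}\le L\norm{y_j-y_0}/j$ for $j\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pass with $e=0$ is nonexpansive and fixes $Y$, which gives (i). Part (ii) follows from \eqref{eq:many} and Lemma~\ref{lem:geom}(i), since $2/\mu=\kappa/L$.

Part (iii) is a variant of known gradient-norm estimates for gradient descent; compare \cite{TB}. Let $v_i=\nabla F(y_i)=L(y_i-y_{i+1})$. By nonexpansiveness, $\norm{v_i}$ is nonincreasing. By \eqref{eq:coco}, $F(y_i)-F(y_{i+1})\ge(\norm{v_i}^2+\norm{v_{i+1}}^2)/(2L)$. For $i<j$ it follows that
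\[
\ip{v_i}{y_i-y_j}\ge F(y_i)-F(y_j)\ge\frac{\norm{v_i}^2+(2(j-i)-1)\norm{v_j}^2}{2L}.
\]
Hence $\norm{y_i-y_j}^2-\norm{y_{i+1}-y_j}^2\ge(2(j-i)-1)\norm{v_j}^2/L^2$. Summing over $i<j$ gives $\norm{y_0-y_j}^2\ge j^2\norm{v_j}^2/L^2$.
\end{proof}

\subsection{Centring}
Assume \eqref{eq:cond}, so that in particular $\ell\ge2\kappa$. Put
\[
\nu=\norm e+\iota,\qquad \delta=\frac{2\kappa\nu}L,\qquad t=\frac{\ell\nu}L\ \ge\ \delta .
\]
The condition $\nu\le\nu_0$ is equivalent to
\begin{equation}\label{eq:small}
t\le\frac{\rho s}{36\,mR}.
\end{equation}
Let $z_j,\zeta_j\in H$ be the coordinates of $z_j^*,\zeta_j^*$. Thus $\zeta_j=\pm s\,\Pi_H\mathbf e_i$ for the appropriate row $i$. Let $z^\sharp\in Y$ be the mean of $\pr(z_0),\dots,\pr(z_{2mJ})$.

\begin{lemma}[Centring]\label{lem:centre}
We have $\dist(z_j)\le\delta$ for all $j$. If $\nu\le\nu_0$, then $z^\sharp+v\in Y$ for all $v\in\cN$ with $\norm v\le s/(6m)$.
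\end{lemma}
\begin{proof}
\emph{Step 1: the points stay near $Y$.} The number $\vartheta=\sqrt\kappa\exp(-\ell/(2\kappa))$ satisfies $\vartheta\le\frac12$ and $\vartheta(s+2\sqrt{D_0/\mu})\le\kappa\iota/L$. The initial point is within $2\sqrt{D_0/\mu}$ of $Y$, so Lemma~\ref{lem:pass}(ii) gives $\dist(z_0)\le\delta$. By induction,
\[
\dist(z_{j+1})\le\vartheta(\delta+s)+\kappa\norm e/L\le\delta .
\]

\emph{Step 2: the passes undo little of the displacement along $\cN$.} Assume \eqref{eq:small}. Let $z_{j+1}'$ result from $\ell$ passes with $e=0$ started at $z_j+\zeta_j$, so that $\norm{z_{j+1}-z_{j+1}'}\le t$. Put
\[
c_j=\Pi_\cN(z_j+\zeta_j-z_{j+1}'),\qquad W(y)=\norm{y-y^\circ}^2 .
\]
For a unit vector $u\in\cN$ we have $y^\circ+\rho u\in Y$. Lemma~\ref{lem:pass}(i) gives $\norm{z_{j+1}'-y^\circ-\rho u}\le\norm{z_j+\zeta_j-y^\circ-\rho u}$. Squaring and maximising over $u$ yields
\[
2\rho\norm{c_j}\le W(z_j+\zeta_j)-W(z_{j+1}').
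\]
(This is the classical estimate for Fej\'er monotone sequences relative to a set that contains a ball; see \cite[Chapter~5]{BC}.) Since $\norm{z_j-y^\circ}\le R+\delta\le2R$ for all $j$, we have $W(z_0)\le4R^2$ and $W(z_{j+1}')\ge W(z_{j+1})-4Rt$. Summing over the $2mJ$ displacements,
\[
2\rho\sum_j\norm{c_j}\le4R^2+8mJRt+\sum_j\big(W(z_j+\zeta_j)-W(z_j)\big).
\]
For even $j$ we have $\zeta_{j+1}=-\zeta_j$, so the terms $j$ and $j+1$ of the last sum add up to
\[
2\ip{\zeta_j}{z_j-z_{j+1}}+2\norm{\zeta_j}^2 .
\]
Lemma~\ref{lem:pass}(i) gives $\norm{z_{j+1}'-\pr(z_j)}\le s+\delta$, and hence $\norm{z_{j+1}-z_j}\le s+3t$. Each of the $mJ$ pairs therefore contributes at most $4s^2+6st\le4s^2+6Rt$. By \eqref{eq:cond} and \eqref{eq:small},
\begin{equation}\label{eq:corr}
\sum_j\norm{c_j}\le\frac{2R^2}\rho+\frac{2mJs^2}\rho+\frac{7mJRt}\rho\le\frac34Js .
\end{equation}

\emph{Step 3: the points move in every direction of $\cN$.} Fix a unit vector $u\in\cN$. Since $u\in H$, we have $\sum_j|\ip u{\zeta_j}|=2Js\norm u_1\ge2Js$. The number $\ip u{\pr(z_{j+1})-\pr(z_j)}$ differs from $\ip u{\zeta_j-c_j}$ by at most $t+2\delta\le3t$. With \eqref{eq:corr} and \eqref{eq:small} this gives
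\[
\sum_j\big|\ip u{\pr(z_{j+1})-\pr(z_j)}\big|\ge2Js-\tfrac34Js-6mJt\ge Js .
\]
The slacks $h_j=\max_{z\in Y}\ip u{z-\pr(z_j)}$ are nonnegative, so the $j$th term on the left is $|h_j-h_{j+1}|\le h_j+h_{j+1}$. Therefore
\[
\max_{z\in Y}\ip u{z-z^\sharp}=\frac1{2mJ+1}\sum_{j=0}^{2mJ}h_j\ge\frac{Js}{2(2mJ+1)}\ge\frac s{6m}.
\]
This holds for every unit vector $u\in\cN$. Since $Y-z^\sharp$ is a compact convex subset of $\cN$, it contains the ball of radius $s/(6m)$ in $\cN$.
\end{proof}

\subsection{The centred finish filters the data error}

\begin{proposition}\label{prop:filter}
Assume \eqref{eq:cond}, and put $\Theta=\nu\big(\sqrt{\kappa/\ell}+\mathbf 1\{\nu>\nu_0\}\big)$. For every $e\in H$,
\[
\norm{\B(\xc-\hx)-\Pi e}\le5\,\Theta .
\]
If $\hx$ is regular, then also $\norm{\xc-\hx-\Z e}\le11\sqrt{2/\mu}\;\Theta$.
\end{proposition}
\begin{proof}
Let $y_0$ be the mean of the $z_j$, so that $\norm{y_0-z^\sharp}\le\delta$. Let $y_1,\dots,y_{2\ell}$ be the iterates of the final passes and $r_j=r(y_j)$. Then $r_{2\ell}=\B(\xc-\hx)$.

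\emph{Step 1: bounds that hold for every $e$.} For $\ell\le j\le2\ell$, parts (ii) and (i) of Lemma~\ref{lem:pass} give
\[
\dist(y_j)\le\delta,\qquad \norm{y_j-z^\sharp}\le\delta+j\norm e/L\le3t .
\]
Part (iii) then gives $\norm{r_j-e}\le\norm e+2L\delta/\ell\le3\nu$, so $\norm{r_j}\le4\nu$. If $\nu>\nu_0$, both claims follow from this, \eqref{eq:PL} and Lemma~\ref{lem:geom}(iv). Assume from now on that $\nu\le\nu_0$.

\emph{Step 2: the residual is almost orthogonal to $\cN$.} For $\ell\le j\le2\ell$ we have $\norm{\pr(y_j)-z^\sharp}\le3t\le s/(12m)$. By Lemma~\ref{lem:centre}, the point $z=\pr(y_j)+\frac s{12m}u$ lies in $Y$ for every unit vector $u\in\cN$. The inequality $\ip{r_j}{y_j-z}\ge0$, the relation $\delta=2\kappa t/\ell$ and \eqref{eq:small} give
\begin{equation}\label{eq:tang}
\norm{\Pi_\cN r_j}\le\frac{12m}s\cdot4\nu\delta\le\frac{3\rho}R\cdot\frac{\kappa\nu}\ell\le\frac{3\kappa\nu}\ell .
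\end{equation}

\emph{Step 3: the component in $\B\cM$ is fitted.} Let $\bar r$ be the mean of $r_\ell,\dots,r_{2\ell-1}$. Then $\bar r-e=L(y_\ell-y_{2\ell})/\ell$. Since $\Pi$ annihilates $Y-Y$, we get $\norm{\Pi(\bar r-e)}\le2L\delta/\ell=4\kappa\nu/\ell$. With \eqref{eq:tang} and orthogonality, $\norm{\bar r-\Pi e}\le5\kappa\nu/\ell$.

To pass to the last iterate, apply Lemma~\ref{lem:pass}(iii) with starting point $y_\ell$. It gives $\norm{r_{2\ell}-e}\le\norm{\bar r-e}$. For every $v\in H$,
\[
\norm{v-\Pi e}^2=\norm{v-e}^2+2\ip{\Pi_\cN v}e-\norm{\Pi_\cN e}^2 .
\]
Use this for $v=r_{2\ell}$ and $v=\bar r$ and subtract. By \eqref{eq:tang} and $\kappa/\ell\le\frac12$,
\[
\norm{r_{2\ell}-\Pi e}^2\le\frac{25\kappa^2\nu^2}{\ell^2}+\frac{12\kappa\nu^2}\ell\le\frac{25\kappa\nu^2}\ell .
\]
This is the first claim.

\emph{Step 4: the primal error.} Write $\xc-\hx=h+h'$ with $h\in\cM$ and $h'\in\cM^\perp$. Monotonicity of $\partial f$, applied with the subgradients in \eqref{eq:rho}, gives
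\[
\rho\norm\B\norm{h'}\le\ip{r_{2\ell}}{y_{2\ell}-y^\circ}\le4\nu\delta+R\,\norm{\Pi_\cN r_{2\ell}}\le\frac{4\rho\kappa\nu}\ell .
\]
The last step uses the middle bound in \eqref{eq:tang} and $8t\le\rho$. If $\hx$ is regular, then $\Z\B h=h$ and $\Z\Pi=\Z$, so
\[
\xc-\hx-\Z e=\Z(r_{2\ell}-\Pi e)-\Z\B h'+h' .
\]
Both $\norm\Z$ and $1/\norm\B$ are at most $\sqrt{2/\mu}$. The norm of the right-hand side is therefore at most $\sqrt{2/\mu}\,(5\sqrt{\kappa/\ell}+8\kappa/\ell)\,\nu\le11\sqrt{2/\mu}\,\Theta$.
\end{proof}

\begin{remark}[Static noise]
The proposition uses no property of the noise. It also applies to a single corrupted vector $\tilde b$: replace $\ip{a_i}{\bar x}$ by $\tilde b_i$ in \eqref{eq:pass} and take $e=\Pi_H\Diag(\sqrt{q_i})(\tilde b-b)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
(i) The measuring stage ends at a point with $\EE\,g\le\Delta$. Condition on that stage and apply \eqref{eq:many} to the surrogate steps. With \eqref{eq:PL} and Lemma~\ref{lem:measure},
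\[
\EE\norm{\xp-\hx}^2\le2\exp(-k/\kappa)\Delta+\frac2\mu\Big(\frac{8V}k+32\mu\Delta\psi^2\Big).
\]
The claim follows because $\exp(-k/\kappa)\le(\kappa/k)^2\le\psi^2$.

(ii) and (iii) Put $\varrho=\norm{e-\bar\xi}+\iota$, so that $\nu\le\norm{\bar\xi}+\varrho$. Distinguishing which of these two summands is larger gives
\begin{equation}\label{eq:Theta}
\Theta\le\sqrt{\kappa/\ell}\,\norm{\bar\xi}+2\norm{\bar\xi}\,\mathbf 1\{\norm{\bar\xi}>\nu_0/2\}+3\varrho .
\end{equation}
Lemma~\ref{lem:measure} now yields $\norm\Theta_{L^2}\le3\cE$ and $\norm{e-\bar\xi}_{L^2}\le\cE$. By Proposition~\ref{prop:filter},
\[
\norm{\B(\xc-\hx)-\Pi\bar\xi}_{L^2}\le16\,\cE .
\]
Since $\EE\norm{\Pi\bar\xi}^2=V_\cM/k$, part (ii) follows from \eqref{eq:PL}. The second bound of the proposition and $\norm\Z\le\sqrt{2/\mu}$ give (iii).

For \eqref{eq:chain}, take expectations in
$\norm{\Z\xi}^2\le\frac2\mu\norm{\Pi\xi}^2\le\frac2\mu\norm\xi^2\le\frac4{\mu^2}\norm{\B^\top\xi}^2$, which holds by Lemma~\ref{lem:geom}(iv) and (ii). \qed

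\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Let $\phi=S/(\mu L)$, so that $\kappa\phi=2S/\mu^2$. Since $L\ge\mu/2$, the recursion in \eqref{eq:old} gives
\[
\beta_{j+1}\ge\Big(1-\frac1\kappa\Big)\beta_j,\qquad
\frac1{S\beta_{j+1}}\le\frac1{S\beta_j}+\frac1{\kappa\phi}.
\]
The first inequality implies $\Delta\le S\beta_{k_0}+\phi\le2\phi$. The second, with the choice of $k_0$ and $D_0\ge\phi$, implies $S\beta_{k_0}\ge\phi/2$ and then $S\beta_{k_0+k}\ge\phi/(2+k/\kappa)\ge\kappa\phi/(3k)$. Now apply Theorem~\ref{thm:main}(i) with $\psi=2(\kappa/k)^{2/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asymp}]
The conditions \eqref{eq:cond} hold for large $k$. The first three terms of $\cE$ are $O(k^{-2/3})$, and $\nu_0$ has order $k^{-1/3}/\ln k$. If the noise law depends only on the row, then $\bar\xi$ is a mean of $k$ i.i.d.\ vectors. By the central limit theorem, $k\norm{\bar\xi}^2$ converges in law to a variable with the same mean $V$, so it is uniformly integrable. As $\sqrt k\,\nu_0\to\infty$, the last term of $\cE$ is $o(k^{-1/2})$. With bounded fourth moments, its square is at most $4\,\EE\norm{\bar\xi}^4/\nu_0^2=O(k^{-4/3}\ln^2k)$. The limits follow from Theorem~\ref{thm:main} and $N\sim\tau k$.
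\end{proof}

\section{Examples}\label{sec:examples}
The following examples are computed exactly. We report no numerical experiments.

\emph{A sparse signal.} Let $\A=\mathbf I_n$, $\sigma_i=\sigma$ and $f=\lambda\norm\cdot_1+\frac12\norm\cdot^2$. Let $\hx$ have $n_0\ge1$ entries equal to $1$ and the others equal to $0$. Set one nonzero entry to $0$ and choose the subgradient $-\lambda$ there. This gives squared residual $1$ and Bregman distance $2\lambda+\frac12$, so $\theta\le2/(1+4\lambda)$. Even with the best coupled weights, the bound \eqref{eq:old} is thus asymptotically at least $(1+4\lambda)^2n^2\sigma^2/N$. Averaging $N/n$ measurements of each row and solving \eqref{eq:problem} exactly gives $n^2\sigma^2/N$. The centred finish gives asymptotically $n\,n_0\sigma^2/N$ with uniform sampling, and $\cC^\star=n_0^2\sigma^2$.

\emph{The cost of the coupling.} Let $n=1$, $\A=(1,1)^\top$ and $f(x)=x^2/2$. By Theorem~\ref{thm:opt}(i), the best coupled constant is $(\sigma_1+\sigma_2)^2/4$, whereas $\cC^\star=\min\{\sigma_1^2,\sigma_2^2\}$. The ratio is unbounded. The coupling gives both rows equal influence, so it must spend most queries on the noisier one.

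\section{Conclusion}
Under the hypotheses of \cite{TMT}, the leading term of the error needs only one power of the error-bound constant and only the noise in the image of the model subspace. For regular solutions and Gaussian noise, the best local constant is the value of an A-optimal design problem on that subspace, and it can be approached using only the mirror map.

Several questions remain. The cost of centring is polynomial but large, and we have not tried to optimise its dependence on $m$. The search for a good sampling distribution in Theorem~\ref{thm:opt}(iii) uses $o(N)$ queries but runs over a very large grid. Our bounds for the measuring stage are in mean square, so the question of high-probability bounds raised in \cite{TMT} is not settled here. For solutions that are not regular we prove an upper bound only.

\appendix
\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

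\paragraph{Part (i): the weights.}
The matrix $\mathbf K=\Z\Diag(\sqrt{q_i})$ satisfies $\mathbf K\A h=h$ for $h\in\cM$, and
\[
\cC(p,w)=\sum_i\frac{\sigma_i^2}{p_i}\norm{\mathbf K\mathbf e_i}^2 .
\]
This is the total variance of least squares on $\cM$ with weights $q_i$, for uncorrelated errors of variance $\sigma_i^2/p_i$. By the Gauss--Markov theorem it is minimal for $q_i=p_i/\sigma_i^2$, that is, for $w_i=\norm{a_i}^2/\sigma_i^2$. The minimum is $\Tr(\cI(p)^{-1})$. Under the coupling, $\mathbf K=(\A\Pi_\cM)^\dagger$ does not depend on $p$, and Cauchy--Schwarz gives the stated infimum over $p$.

\paragraph{Part (ii): the lower bound.}
We may assume that $n_0=\dim\cM\ge1$ and that the method makes exactly $N$ queries. Write $h=\mathbf Uv$. Give the coordinates of $v$ independent priors with density $a^{-1}\cos^2(\pi v_i/(2a))$ on $[-a,a]$, where $a=c/\sqrt{n_0N}$. Then $\norm h\le c/\sqrt N$. Let $\tilde v$ be the projection of $\mathbf U^\top(\tilde x-\hx)$ onto the cube $[-a,a]^{n_0}$, so that $\norm{\tilde v-v}\le\norm{\tilde x-\hx-h}$.

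We follow the proof of the van Trees inequality \cite{GL}. Let $\mathsf s$ be the gradient in $v$ of the logarithm of the joint density of $v$ and the observations. The rule for choosing rows does not depend on $v$. Hence $\mathsf s$ is the sum of the score of the prior and
\[
\sum_{j=1}^N\frac{\varepsilon_j}{\sigma_{i_j}^2}\,\mathbf U^\top a_{i_j}.
\]
Given $v$, these summands are martingale differences. Therefore
\[
\EE\,\mathsf s\mathsf s^\top=N\cI(\bar p)+\pi^2a^{-2}\mathbf I,
\]
where $\bar p_i$ is the expected fraction of queries made to row $i$. Integration by parts in $v$ gives $\EE(\tilde v-v)\mathsf s^\top=\mathbf I$. The matrix Cauchy--Schwarz inequality then yields
\[
N\,\EE\norm{\tilde v-v}^2\ge\Tr\Big(\big(\cI(\bar p)+\pi^2n_0c^{-2}\mathbf I\big)^{-1}\Big).
\]
For the uniform distribution $p^0$, the matrix $\cI(p^0)$ is positive definite. So $\pi^2n_0c^{-2}\mathbf I\preceq\epsilon_c\,\cI(p^0)$ with $\epsilon_c\to0$ as $c\to\infty$. Since $\cI$ is linear and $(\bar p+\epsilon_cp^0)/(1+\epsilon_c)$ is a positive probability vector, the trace is at least $\cC^\star/(1+\epsilon_c)$. By Lemma~\ref{lem:geom}(iv), replacing $\hx+h$ by $X(h)$ changes the root mean squared error by $o(N^{-1/2})$, uniformly on the support of the prior. This proves (ii).

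\paragraph{Part (iii): uniformity for a fixed design.}
Fix $(p,w)$ and use the default parameters. Let the data come from $b+\A h$ with $h\in\cM$ and $\norm h=O(k^{-1/2})$. All estimates below are uniform in such $h$. We keep $g$, $Y$ and $e=\B(\bar x-\hx)$ attached to the unperturbed $\hx$, so no error bound is needed at $X(h)$.

Lemma~\ref{lem:step} with $e'=\B h$ gives $\EE\,g(y_j)=O(1)$ throughout the measuring stage, and
\[
\sum_{j<k}\EE\norm{r_j-\B h}^2=O\big(1/\eta+k\eta+k\norm h^2\big)=O(k^{2/3}).
\]
Identity \eqref{eq:tele} holds with $e-\B h$ on the left and with $\chi_j$ formed from $r_j-\B h$. Also $\norm{y_0-y_k}_{L^2}=O(1)$, because $Y$ is bounded. Hence $\norm{e-\B h-\bar\xi}_{L^2}=O(k^{-2/3})$.

Inequality \eqref{eq:Theta} holds with $\bar\xi$ replaced by $\bar\xi+\B h$, also in the definition of $\varrho$. The uniform integrability from the proof of Corollary~\ref{cor:asymp} then gives $\norm\Theta_{L^2}=o(k^{-1/2})$. Proposition~\ref{prop:filter}, the identity $\Z\B h=h$ and Lemma~\ref{lem:geom}(iv) imply
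\begin{equation}\label{eq:unif}
\norm{\xc-X(h)-\Z\bar\xi}_{L^2}=o(k^{-1/2}).
\end{equation}
The law of $\bar\xi$ does not depend on $h$. The local risk of this run therefore tends to $\cC(p,w)$.

\paragraph{Part (iii): choosing the design.}
Fix an integer $K\ge m/\epsilon$. For a positive probability vector $p$, let $p'$ be the probability vector proportional to $(\lceil Kp_i\rceil)_i$. Then $p_i'\ge p_i/(1+\epsilon)$, and the vectors $p'$ form a finite set $\mathcal P$ that depends only on $K$ and $m$. Thus
\[
\min_{p\in\mathcal P}\Tr\big(\cI(p)^{-1}\big)\le(1+\epsilon)\,\cC^\star .
\]
Use the weights of part (i). For each $p\in\mathcal P$, make $k'=\lceil N^{1/3}\rceil$ independent pilot runs with $k=k'$. In total this costs $O(N^{2/3})$ queries. Compute $\tau k'$ times the trace of the sample covariance of their outputs. By \eqref{eq:unif} and the weak law of large numbers for uniformly integrable arrays, this statistic converges in probability to $\Tr(\cI(p)^{-1})$, uniformly for $\norm h\le c/\sqrt N$.

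Select the $p$ with the smallest statistic and spend the remaining $N(1-o(1))$ queries on a fresh run. With probability tending to one, the selected design is a minimiser over $\mathcal P$. For each of the finitely many possible selections, \eqref{eq:unif} shows that the conditional local risk is $\Tr(\cI(p)^{-1})+o(1)$. Averaging over the selection proves (iii). \qed

\end{document}
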